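# Monotone Conjugacy to Linear Dynamics: Spectral Rigidity at Generic Saddles and Spectral Folding at Generic Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks which linear dynamics can be reached from a smooth $n$-dimensional system, near an equilibrium, through a *strongly monotone* homeomorphism. These are the maps selected by the convex barrier in Tang's data-driven bifurcation test. Such a conjugacy always preserves the imaginary parts of the eigenvalues. Under two explicit generic assumptions, it preserves the Jacobian of a saddle up to similarity, whereas at a sink it can only *fold the spectrum along a vertical line*. With one further generic condition, the attainable lines are determined, apart from at most $n-2$ undecided values. In Tang's planar pitchfork example, a stable diagonal reference with distinct entries is matched at no more than one non-resonant parameter value.

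## 1. Introduction

Topological conjugacy is the usual notion of equivalence in bifurcation theory, because it ignores the precise eigenvalues of a hyperbolic equilibrium (Grobman, 1959; Hartman, 1960). Tang (2023) turned it into a data-driven test. One fits a map $h$ that carries the observed orbits to those of a reference system $\dot y=Ay$, and reports a bifurcation when the fit fails. To keep the regression convex, invertibility is enforced by the barrier $-\log\det(Dh+Dh^\top-I)$.

However, this barrier demands more than invertibility. If $Dh+Dh^\top\succ I$ throughout a ball, then $h$ is strongly monotone there. It is therefore natural to ask *what a strongly monotone conjugacy preserves*. We allow $h$ to be non-Lipschitz, so it cannot be differentiated at the equilibrium. We first show that the frequencies are always preserved (Theorem 1). For generic systems, namely those satisfying Assumptions 1 and 2 below, there are then two cases.

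- At a saddle with Jacobian $J$, such a conjugacy exists exactly when $A=QJQ^{-1}$ for some $Q$ with $Q+Q^\top\succ0$ (Theorem 2).
- At a sink, one real parameter $\sigma$ remains. The eigenvalues to the right of the line $\operatorname{Re}=\sigma$ are kept, and all the others are reflected across it (Theorem 3). An explicit interval of values of $\sigma$ is attained. Under a generic condition on $D^2f(0)$, at most $n-2$ other values are possible (Theorem 4).

Sources reduce to sinks by time reversal.

The closest earlier results concern other classes of conjugacies. Kvalheim and Sontag (2025) show that an asymptotically stable equilibrium is conjugate to every Hurwitz linear system, and smoothly so away from the equilibrium if $n\ne5$. Berger and Wynne (2020) treat the topological and smooth classifications of linear flows. Kawan and Stender (2009) give the bi-Lipschitz classification, which for diagonalizable hyperbolic matrices retains the real parts of the eigenvalues and forgets the imaginary parts. Naishul' (1980) proves the topological invariance of rotation at neutral fixed points of planar holomorphic or area-preserving maps. In learning, matching through Koopman eigenfunctions is due to Bollt et al. (2018), and strongly monotone maps also serve as invertible network layers (Wang et al., 2024). We know of no earlier spectral classification under monotonicity. Our proofs borrow the Saint-Venant identity of linear elasticity, jet transversality, and the classical device of multiplying a polynomial into one with positive coefficients (Meissner, 1911).

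## 2. Preliminaries and Problem Settings

Let $\dot x=f(x)$ be a $C^\infty$ system near $0\in\mathbb R^n$, with $f(0)=0$, Jacobian $J=Df(0)$ and flow $S^t$. We write $\operatorname{sym}P=(P+P^\top)/2$.

**Definition 1.** A *monotone conjugacy* from $f$ to $A\in\mathbb R^{n\times n}$ is a continuous map $h$ from a ball around the origin to $\mathbb R^n$, with $h(0)=0$, such that for some $c>0$,
$$\langle h(x)-h(x'),x-x'\rangle\ge c|x-x'|^2,\qquad h(S^tx)=e^{At}h(x). \tag{1}$$
The second relation is required along orbit segments contained in the ball.

By invariance of domain, $h$ is a homeomorphism onto a neighborhood of $0$. The value of $c$ is immaterial, since $h$ can be rescaled.

**Definition 2.** The *fold* along the line $\operatorname{Re}=\sigma$ is
$$\Phi_\sigma(\mu)=\sigma+|\operatorname{Re}\mu-\sigma|+i\operatorname{Im}\mu .$$

**Assumption 1.** The eigenvalues $\mu_1,\dots,\mu_n$ of $J$ are simple, and two of them share a real part only if they are complex conjugates. They are non-resonant: $\mu_j\ne\sum_i m_i\mu_i$ for all integers $m_i\geq0$ with $\sum_i m_i\ge2$.

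This holds for almost every $J$, and it implies hyperbolicity.

**Fact 1** (Sternberg, 1958). *Under Assumption 1, there is a $C^\infty$ local diffeomorphism $\psi$ with $\psi(0)=0$, $D\psi(0)=I$ and $S^t\psi(z)=\psi(e^{Jt}z)$.*

Under Assumption 1, write $\mathbb R^n=E_1\oplus\dots\oplus E_r$, where the $E_l$ are the invariant lines and planes of $J$, with real parts $a_1>\dots>a_r$. Let $\Pi_l$ be the corresponding projections. A linear change $(x,y)\mapsto(Tx,T^{-\top}y)$ preserves Definition 1. Hence, in the proofs that use Assumption 1, we take the $E_l$ mutually orthogonal and $J|_{E_l}-a_lI$ skew-symmetric.

**Assumption 2.** For every $x\ne0$ near the origin, there are no $B\in\mathbb R^{n\times n}$ and $\xi\ne0$ such that $\langle e^{Bt}\xi,f(S^tx)\rangle=0$ for all small $t$.

In the plane, this says that the direction of motion along an orbit never follows a constant linear system. The assumption is generic in the following sense.

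**Proposition 1.** *Let $J$ be invertible and $N=n^2+2n$. For almost every polynomial vector field $p$ of degree at most $N$, the field $f_p=f+|x|^4p$ satisfies Assumption 2.*

*Proof.* Consider the $(p,x,B,\xi)$ with $x$, $f_p(x)$ and $\xi$ nonzero. Set the time derivatives of orders $0,\dots,N$ of $\langle e^{Bt}\xi,\dot x(t)\rangle$ to zero at $t=0$. The $j$-th derivative equals $\langle\xi,D^jf_p(x)[f_p(x),\dots,f_p(x)]\rangle$ plus terms involving only lower derivatives of $f_p$. The $N$-jet of $|x|^4p$ at $x\neq0$ is arbitrary, so these $N+1$ equations are submersive in $p$. Since $(x,B,\xi)$ has only $N$ components, the solutions form a manifold of lower dimension than the space of $p$. Its projection to that space is null. ∎

**Problem 1.** Determine the possible spectra of $A$ when a monotone conjugacy from $f$ to $A$ exists.

## 3. Proposed Analysis

Each theorem below is stated after the derivation that proves it.

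### 3.1 Invariance of Frequencies

Neither assumption is used in this subsection. Let $\Omega_J$ be the real matrix that acts as $i\operatorname{Im}\mu$ on the generalized eigenspace of each eigenvalue $\mu$ of $J$. It is a polynomial in $J$. Define $\Omega_A$ likewise, and let $\mathcal LK=AK-KJ$.

Let $h$ satisfy (1). For a smooth probability density $\chi$ supported in the ball, the averaged Jacobian $K[\chi]=-\int h\,\nabla\chi^\top dx$ has $\operatorname{sym}K[\chi]\succeq cI$. Rescale a fixed density to obtain $\chi_\varepsilon$ supported in $|x|\le\varepsilon$, and let $\chi_\varepsilon^t$ be its push-forward under $S^t$. A change of variables gives
$$K[\chi^t_\varepsilon]=-\int e^{At}h\,\big(\nabla\chi_\varepsilon-\chi_\varepsilon\nabla\log\det DS^t\big)^\top(DS^t)^{-1}dx .$$
On the support, $DS^t=e^{Jt}+O(\varepsilon)$, while $\int|\nabla\chi_\varepsilon|=O(1/\varepsilon)$. Hence, uniformly for bounded $t$,
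$$K[\chi^t_\varepsilon]=e^{t\mathcal L}K[\chi_\varepsilon]+O\Big(\sup_{|x|\le\varepsilon}|h(x)|\Big).$$
For any $T$, a small $\varepsilon$ thus gives a matrix $K$ with $\operatorname{sym}(e^{t\mathcal L}K)\succ0$ for all $t\in[0,T]$.

Now take the following product over the non-real eigenvalues $\kappa$ of $\mathcal L$:
$$\mathcal P=\prod_\kappa\Big(I+\exp\frac{\pi(\mathcal L-\operatorname{Re}\kappa)}{|\operatorname{Im}\kappa|}\Big)^{n^2}.$$
It annihilates the generalized eigenspace of each such $\kappa$. Its range therefore lies in the sum of the generalized eigenspaces with real eigenvalues, which is $\{Q:\Omega_AQ=Q\Omega_J\}$. Moreover, $\mathcal P$ is a positive combination of operators $e^{t\mathcal L}$, with $t$ in an interval $[0,T]$ determined by $A$ and $J$. Taking $Q=\mathcal PK$ yields the following.

**Theorem 1.** *If a monotone conjugacy from $f$ to $A$ exists, then $\Omega_AQ=Q\Omega_J$ for some $Q$ with $\operatorname{sym}Q\succ0$. In particular, the eigenvalues of $A$ and $J$ have the same imaginary parts, counted with multiplicity.*

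### 3.2 Automatic Regularity and Saddles

Let Assumption 2 hold, and suppose that $h$ is not Lipschitz near a small $x\ne0$. Then there are $x_j,x_j'\to x$ such that $d_j=|x_j-x_j'|$ and $d_j'=|h(x_j)-h(x_j')|$ satisfy $d_j/d_j'\to0$. We may assume that $(h(x_j)-h(x_j'))/d_j'\to\xi$, a unit vector.

Put $s_j=\pm(d_jd_j')^{1/2}$, so that $d_j\ll|s_j|\ll d_j'$. Applying (1) to $S^tx_j$ and $S^{t+s_j}x_j'$ gives
$$-s_jd_j'\big(\langle e^{At}\xi,f(S^tx)\rangle+o(1)\big)\ge0 .$$
Both signs are allowed, which contradicts Assumption 2. Since $h^{-1}$ is Lipschitz by (1), we have proved the following.

**Lemma 1.** *Under Assumption 2, a monotone conjugacy is locally bi-Lipschitz in a punctured neighborhood of the origin.*

Now let both assumptions hold, let the origin be a saddle, and put $k=h\circ\psi$. Fix a small $\varrho>0$. For each large $T$, consider the points $z$ such that both $z$ and $e^{JT}z$ lie in the annulus $\varrho/2<|z|<2\varrho$. This set is open. It contains $z^s+e^{-JT}z^u$ for stable and unstable vectors $z^s,z^u$ of length $\varrho$. By Rademacher's theorem, it contains a point $z$ at which $k$ is differentiable.

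The segment $e^{Jt}z$, $0\le t\le T$, stays in the ball of radius $2\varrho$, because $|e^{Jt}z|^2$ is convex in $t$. Along it,
$$K_t:=Dk(e^{Jt}z)=e^{At}K_0e^{-Jt}.$$
By Lemma 1, $K_0^{\pm1}$ and $K_T^{\pm1}$ are bounded independently of $T$. So each singular value of $e^{AT}=K_Te^{JT}K_0^{-1}$ is comparable to some $e^{a_lT}$. A nontrivial Jordan block would produce a singular value of order $T^je^{aT}$ with $j\ge1$, so $A$ is diagonalizable over $\mathbb C$. In eigenbases, every entry of $K_t$ is a single exponential, whose modulus is largest at an endpoint. Hence $K_t$ is bounded on $[0,T]$, independently of $T$.

Put $x(t)=\psi(e^{Jt}z)$ and $P(t)=Dh(x(t))$. Then $P$ is bounded, $\operatorname{sym}P\succeq cI$, and $\dot P=AP-P\,Df(x(t))$. Also, $\int_0^T|x(t)|\,dt$ is bounded by hyperbolicity. The mean $Q_T=T^{-1}\int_0^TP\,dt$ therefore satisfies $AQ_T-Q_TJ=O(1/T)$. Any limit point $Q$ has $AQ=QJ$ and $\operatorname{sym}Q\succeq cI$. Conversely, given such a $Q$, the map $Q\psi^{-1}$ is a monotone conjugacy.

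**Theorem 2.** *Under Assumptions 1 and 2, a saddle has a monotone conjugacy to $A$ if and only if $A=QJQ^{-1}$ for some $Q$ with $\operatorname{sym}Q\succ0$.*

### 3.3 Jacobian Estimates at a Sink

In this subsection and the next, both assumptions hold, $a_1<0$, and $h$ is a monotone conjugacy. Then $A$ is Hurwitz, and $k=h\circ\psi$ extends to $\mathbb R^n$ by $k(e^{Jt}z)=e^{At}k(z)$. By Lemma 1, $k$ is locally bi-Lipschitz off the origin. Its nonzero differentiability points form an invariant set $\mathcal D$ of full measure, on which
$$Dk(e^{Jt}z)=e^{At}Dk(z)e^{-Jt}. \tag{2}$$

Near the origin, define $g=D\psi^\top k$ and $G=D\psi^\top Dk=D\psi^\top (Dh\circ\psi)D\psi$. Since $Dg-G=O(|k|)\to0$, close to the origin we have
$$\operatorname{sym}G\succeq\tfrac c2I,\qquad \operatorname{sym}Dg\succeq\tfrac c4I,\qquad \operatorname{sym}G\succeq\tfrac12\operatorname{sym}Dg. \tag{3}$$
All estimates below are for large $t$. They are uniform for $z\in\mathcal D$ in compact subsets of $\mathbb R^n\setminus\{0\}$.

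**A finite-dimensional space of functions.** Choose $N$ with $N|a_1|\ge|a_r|$. Let $\mathcal W$ be the span of the functions $z^\beta\partial_ik_j(z)$ on $\mathcal D$, with $|\beta|\le N$. By (2), $T_tF=F\circ e^{Jt}$ defines a linear flow on $\mathcal W$. After removing an invariant null set from $\mathcal D$, we may assume that only the zero element of $\mathcal W$ vanishes almost everywhere.

Split $\mathcal W=\mathcal V\oplus\mathcal W_0$, where $\mathcal V$ is the unstable subspace of $T_t$. On $\mathcal W_0$, the norm of $T_t$ is at most a polynomial $\eta_t\ge1$. For $F\in\mathcal V$ and $|z|=1$, we have $F(e^{-Jt}z)=(T_{-t}F)(z)\to0$ uniformly. Thus *every $F\in\mathcal V$ tends to zero at infinity*.

For $u,v\in\mathbb R^n$, define
$$p_t(z;u,v)=\langle e^{Jt}v,\,Dg(e^{Jt}z)\,e^{Jt}u\rangle=\partial_u\langle e^{Jt}v,g(e^{Jt}z)\rangle .$$
Replace $D\psi$ in $G$ by its Taylor polynomial of degree $N$. By (2), this changes $G(e^{Jt}z)$ by $O(e^{((N+1)a_1-a_r)t})=O(1)$. Consequently,
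$$p_t(\cdot\,;u,v)=F_{t,u,v}+O\big(\eta_t|e^{Jt}u||e^{Jt}v|\big), \tag{4}$$
where $F_{t,u,v}\in\mathcal V$ is bilinear in $(u,v)$.

Suppose that $F\in\mathcal V$ satisfies $\partial_w^2F=0$ on $\mathbb R^n\setminus\{0\}$ in the sense of distributions, for some $w\ne0$. Then $F$ is affine on almost every line parallel to $w$ (on each half-line, if $n=1$), so it vanishes by its decay. Fix a norm on $\mathcal V$. By compactness of unit spheres, there are finitely many test functions $\chi_i$, supported in a compact annulus $Z\subset\mathbb R^n\setminus\{0\}$, such that
$$\|F\|\le\max_i\Big|\int F\,\partial_w^2\chi_i\Big|\qquad(F\in\mathcal V,\ |w|=1). \tag{5}$$

**One direction controls all the others.** Let $\hat p_t$ be the symmetric part of the form $p_t$. It is positive definite by (3). Put
$$q_t(v)=\int_Zp_t(z;v,v)\,dz,\qquad m_t=\min_{|v|=1}q_t(v).$$
Since $p_t$ is the derivative of a vector field, it obeys the Saint-Venant identity
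$$\partial_w^2p_t(u,v)=2\partial_u\partial_w\hat p_t(v,w)-\partial_u\partial_v\hat p_t(w,w). \tag{6}$$
Take $w$ to be a unit vector attaining $m_t$, and test (6) against $\chi_i$. The Cauchy–Schwarz inequality gives
$$\Big|\int p_t(u,v)\,\partial_w^2\chi_i\Big|\lesssim|u|\sqrt{m_tq_t(v)}+|u||v|m_t\lesssim|u|\sqrt{m_tq_t(v)} .$$
By (4) and (5), both $\|F_{t,u,v}\|$ and $|p_t(z;u,v)|$ are then bounded by a constant times
$$|u|\sqrt{m_tq_t(v)}+\eta_t|e^{Jt}u||e^{Jt}v| .$$
Setting $u=v$ and integrating over $Z$ shows that $q_t(v)\lesssim N_t(v)^2$, where
$$N_t(v)^2=m_t|v|^2+\eta_t|e^{Jt}v|^2 .$$
Substituting back, we obtain
$$\|F_{t,u,v}\|+|p_t(z;u,v)|\lesssim N_t(u)N_t(v). \tag{7}$$
The competition between the two terms of $N_t^2$ produces the fold.

**The folding line.** By (3), $m_t\gtrsim e^{2a_rt}$. For a unit vector $v\in E_r$, the divergence theorem on $Z$ gives $q_t(v)\lesssim e^{a_rt}$. Hence every limit point $\sigma$ of $(\log m_t)/(2t)$ lies in $[a_r,a_r/2]$.

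Fix such a $\sigma$, attained along $t_j\to\infty$. Let $E'$ be the sum of the $E_l$ with $a_l\ge\sigma$, and let $E''$ be the sum of the others. Denote the projections by $\Pi'$ and $\Pi''$, and put
$$\Sigma=\sum_l(\sigma-a_l)_+\Pi_l,\qquad\Delta_t=e^{\Sigma t},\qquad R_t(z)=\Delta_t^{-1}G(e^{Jt}z)\Delta_t^{-1}.$$
Since $\|e^{-Jt}\Delta_t^{-1}\|\le e^{-\sigma t}$ and $\|\Delta_t^{-1}\|\le1$, estimate (7) gives
$$\|R_t(z)\|\lesssim m_te^{-2\sigma t}+\eta_t . \tag{8}$$
Along $t_j$, the right side is $e^{o(t)}$.

**A lower bound on one fiber.** We next find $z'\in E'$ and a probability measure $\nu$, carried by $\mathcal D$ and compactly supported in $(z'+E'')\setminus\{0\}$, such that along a subsequence of $t_j$,
$$\operatorname{sym}\tilde R_t\succeq e^{-o(t)}I,\qquad\text{where }\ \tilde R_t:=\int R_t\,d\nu. \tag{9}$$
If $E''=0$, any point mass in $\mathcal D$ works, by (3). Suppose that $E''\ne0$.

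For $u\in E''$, we have $\eta_t|e^{Jt}u|^2=o(m_t)|u|^2$ along $t_j$. By (4) and (7), a subsequence of the forms $p_t/m_t$, restricted to $E''\times E''$, converges locally uniformly to a form $p_\infty$ with coefficients in $\mathcal V$. Its symmetric part is positive semidefinite, and $\int_Zp_\infty(v,v)\ge|v|^2$.

If $E'=0$, take $z'=0$ and $\nu$ uniform on $Z$. Otherwise, use Fubini's theorem to choose $z'\ne0$ such that $\mathcal D$ has full measure in the fiber $z'+E''$ and $p_\infty$ is not almost everywhere zero there. For directions in $E''$, identity (6) holds on this fiber and passes to the limit.

Suppose that $p_\infty(w,w)=0$ almost everywhere on the fiber, for some unit $w\in E''$. Semidefiniteness gives $\hat p_\infty(v,w)=0$, so $\partial_w^2p_\infty=0$ by (6). Decay at infinity then forces $p_\infty=0$ on the fiber, a contradiction. By compactness in $w$, the uniform measure $\nu$ on a large ball of the fiber makes $\int p_\infty(w,w)\,d\nu$ positive for all unit $w\in E''$.

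In both cases, (3) and the identity $|e^{-Jt}\Delta_t^{-1}v|=e^{-\sigma t}|v|$ on $E''$ give
$$\langle v,\tilde R_tv\rangle\gtrsim m_te^{-2\sigma t}|v|^2\quad(v\in E''),\qquad\langle v,\tilde R_tv\rangle\gtrsim|\Pi'v|^2\quad(v\in\mathbb R^n).$$
Apply the triangle inequality for the norm $\langle v,\tilde R_tv\rangle^{1/2}$ to $\Pi''v=v-\Pi'v$, and use (8). This proves (9).

### 3.4 Folding of the Spectrum

**Reduction to a linear flow.** Define
$$K_t=e^{At}\Big(\int Dk\,d\nu\Big)e^{-Jt},\qquad U_t=D\psi(e^{Jt}z')^\top,\qquad\bar R_t=\Delta_t^{-1}U_tK_t\Delta_t^{-1}.$$
Here $U_t\to I$ exponentially. On the support of $\nu$, we have $z-z'\in E''$, so
$$U_tD\psi(e^{Jt}z)^{-\top}=I+O(e^{(\sigma-\delta)t})$$
for some $\delta>0$. The condition number of $\Delta_t$ is at most $e^{(\sigma-a_r)t}\le e^{-\sigma t}$. Hence, by (2),
$$\bar R_t=\tilde R_t+O\Big(e^{-\delta t}\sup_{\mathcal D\cap\operatorname{supp}\nu}\|R_t\|\Big). \tag{10}$$

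By (8)–(10), every principal minor of $\bar R_t$ is positive and equals $e^{o(t)}$ along our subsequence. Taking the full determinant shows that $K_0$ is invertible and
$$\operatorname{tr}A-\operatorname{tr}J=2\operatorname{tr}\Sigma. \tag{11}$$
The right side is strictly increasing in $\sigma\ge a_r$. So the limit point $\sigma$ is unique, and the bound (8) is $e^{o(t)}$ for *all* large $t$. By (11), $\det R_t(z)$ and $\det\bar R_t$ tend to nonzero limits. Consequently,
$$\|R_t(z)^{\pm1}\|+\|\bar R_t^{\pm1}\|\le e^{o(t)}, \tag{12}$$
and $\bar R_t-\tilde R_t$ is exponentially small.

**The reflected eigenvalues.** Fix $l$ with $a_l<\sigma$. Put $V_l=E_l\oplus\dots\oplus E_r$, $d=\dim V_l$ and $\theta=2\operatorname{tr}\Sigma|_{V_l}$. Let $\omega$ be a unit $d$-vector representing $V_l$. It is the top eigenvector of the exterior power $\Lambda^d\Delta_t$, with an exponential gap. Thus, for some $\delta'>0$,
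$$\Lambda^d(U_tK_t)=\gamma_te^{\theta t}\omega\omega^\top+O(e^{(\theta-\delta')t}),$$
where $\gamma_t$ is the principal minor of $\bar R_t$ on $V_l$.

The curve $\Lambda^dK_t$ is an orbit of a linear flow, so its exponential growth rate exists as a limit. Our subsequence shows that this rate is $\theta$. The first term therefore dominates for all large $t$, and the line through $\Lambda^dK_t$ converges to the line through $\omega\omega^\top$. That line must be invariant under the flow and expanded at rate $\theta$:
$$(\Lambda^de^{At})\,\omega\omega^\top(\Lambda^de^{-Jt})=e^{\theta t}\omega\omega^\top .$$
It follows that $V_l$ is $A$-invariant and that $\operatorname{tr}A|_{V_l}=\operatorname{tr}J|_{V_l}+\theta$. With $V_{r+1}=0$, the trace of $A$ on $V_l/V_{l+1}$ is therefore $(2\sigma-a_l)\dim E_l$.

Take $Q$ from Theorem 1. Since $\operatorname{sym}Q\succ0$, it induces an isomorphism from the $J$-invariant space $V_l^\perp$ to $\mathbb R^n/V_l$, intertwining $\Omega_J$ and $\Omega_A$. The same holds for $l+1$. Subtracting the two lists of imaginary parts shows that $A$ on $V_l/V_{l+1}$ has the same imaginary parts as $J|_{E_l}$. As $E_l$ carries one real eigenvalue or one conjugate pair, the trace determines the real parts. The eigenvalues of $A$ on $V_l/V_{l+1}$ are thus the $\Phi_\sigma(\mu)$, for $\mu$ in the spectrum of $J|_{E_l}$.

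**The fixed eigenvalues.** Suppose that $n'=\dim E'>0$, and put
$$X_t=\Big(\int G(e^{Jt}z)\,d\nu\Big)^{-1}=\Delta_t^{-1}\tilde R_t^{-1}\Delta_t^{-1}.$$
By (3), $\langle v,X_tv\rangle\ge\frac c2|X_tv|^2$, so $X_t$ is bounded. By (10) and (12), both $K_t^{-1}-X_t$ and $X_t-\Pi'X_t\Pi'$ tend to zero.

Thus $K_t^{-1}=e^{Jt}K_0^{-1}e^{-At}$ is a bounded forward orbit of a linear flow. It differs by an exponentially small term from a quasi-periodic orbit $L_t=e^{Jt}L_0e^{-At}$. By recurrence, for all $t$,
$$L_t=\Pi'L_t\Pi',\qquad\langle v,L_tv\rangle\ge\tfrac c2|L_tv|^2 .$$
The growth rate found above for $V_l=E''$, together with (11), gives
$$\|\Lambda^{n'}K_t^{-1}\|=\|\Lambda^{n-n'}K_t\|/|\det K_t|=e^{o(t)}.$$
(If $E''=0$, this is just (11).) So $L_t$ has rank $n'$, since otherwise $\Lambda^{n'}K_t^{-1}$ would be exponentially small.

Hence $\operatorname{sym}L_t\succ0$ on $E'$, and the same holds for the time mean $L$ of this quasi-periodic function. We also have $JL=LA$ and $L=\Pi'L\Pi'$. Therefore $A$ on $\mathbb R^n/E''$ is similar to $J|_{E'}$.

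Finally, $\sigma=a_r/2$ would give $A$ an eigenvalue on the imaginary axis, which is impossible. This completes the proof of the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold at a sink. If a monotone conjugacy from $f$ to $A$ exists, then there is a unique $\sigma\in[a_r,a_r/2)$ such that the eigenvalues of $A$, with multiplicity, are*
$$\Phi_\sigma(\mu_1),\dots,\Phi_\sigma(\mu_n).$$
*Moreover, $(E_1\oplus\dots\oplus E_{l-1})^\perp$ is $A$-invariant whenever $a_l<\sigma$.*

Assumption 2 cannot be dropped. For the linear sink $f(z)=Jz$, write $z_l=\Pi_lz$. The map with components $z_l|z_l|^{\gamma_l-1}$ is a monotone conjugacy for any $\gamma_l\in(0,1]$, and it moves the real parts independently.

### 3.5 Attainable Folds

We call $\sigma\in[a_r,a_r/2)$ *attainable* if $f$ has a monotone conjugacy to some matrix with eigenvalues $\Phi_\sigma(\mu_i)$. The value $a_r$ is attained by $\psi^{-1}$.

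**Construction.** Let $a_r<\sigma<a_r/2$ and $\sigma\le a_r-a_1$. Define $E',E'',\Sigma$ as before. Let $\rho$ be the smooth function on $\mathbb R^n\setminus\{0\}$ that equals $1$ on the unit sphere and satisfies $\rho(e^{Jt}z)=e^{-t}\rho(z)$. Set $k_l=z_l$ if $a_l\ge\sigma$. Otherwise, set
$$k_l=\varepsilon z_l\big(|z_l|^2+\delta^2\rho^{-2a_l}\big)^{(\gamma_l-1)/2},\qquad\gamma_l=\frac{2\sigma-a_l}{a_l}\in(0,1),$$
with $\varepsilon,\delta\in(0,1)$. Then $k$ extends continuously by $k(0)=0$, and $k(e^{Jt}z)=e^{At}k(z)$ for $A=J+2\Sigma$.

On the unit sphere, the derivative of $k_l/\varepsilon$ in $z_l$ at fixed $\rho$ is symmetric and at least $(\gamma_l/2)I$. The derivative through $\rho$ is $O(\delta^{\gamma_l})$. Fix $\delta$ so small that $\operatorname{sym}D_{z''}(\Pi''k/\varepsilon)$ is uniformly positive definite on the sphere, where $z''=\Pi''z$.

Put $\hat\Delta_t=\Pi'+\sqrt\varepsilon\,e^{\Sigma t}\Pi''$. For $|z|=1$ and $t\ge0$, relation (2) gives
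$$Dk(e^{Jt}z)=\hat\Delta_tR\hat\Delta_t,\qquad R=\begin{pmatrix}I&0\\O(\sqrt\varepsilon)&H\end{pmatrix},$$
where $H$ is an orthogonal conjugate of $D_{z''}(\Pi''k/\varepsilon)(z)$. For small $\varepsilon$, the matrix $R$ is uniformly bounded and $\operatorname{sym}R$ is uniformly positive definite.

For large $t$, we have $\hat\Delta_t\succeq I$ and
$$\hat\Delta_tD\psi(e^{Jt}z)^{-1}\hat\Delta_t^{-1}=I+O\big(\sqrt\varepsilon\,e^{(\sigma-a_r+a_1)t}\big)=I+O(\sqrt\varepsilon).$$
Thus, for small $\varepsilon$, the map $h=k\circ\psi^{-1}$ has $\operatorname{sym}Dh\succeq cI$ on a punctured ball, for some $c>0$. By continuity, it is a monotone conjugacy.

**Obstruction.** Now let both assumptions hold, and suppose that some $\sigma>a_r-a_1$ is attained. Then $a_r<\sigma<a_1$, so $E_1\subset E'$ and $E_r\subset E''$. In the notation of Sections 3.3 and 3.4, fix $s\in\mathbb R$ and put
$$C_s(\zeta)=D\psi(e^{Js}\zeta)^\top e^{As}D\psi(\zeta)^{-\top}.$$
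By (2), for $z\in\mathcal D$,
$$C_s(e^{Jt}z)=\Delta_{t+s}R_{t+s}(z)\Delta_se^{Js}R_t(z)^{-1}\Delta_t^{-1}.$$
By (12), it follows that
$$\|\Pi'C_s(e^{Jt}z)\Pi_r\|\le e^{(a_r-\sigma)t+o(t)}=o(e^{a_1t}).$$
Choose $z$ with $z_1\ne0$. The limit points of $e^{-a_1t}e^{Jt}z$ span $E_1$, so the derivative of $\Pi'C_s\Pi_r$ at $0$ vanishes along $E_1$.

Write $D\psi(\zeta)^\top=I+\Gamma(\zeta)+O(|\zeta|^2)$ with $\Gamma$ linear. Put $b(\zeta,y)=\Pi'\Gamma(\zeta)y$ for $\zeta\in E_1$ and $y\in E_r$. As $E_r$ and $E''$ are $A$-invariant, the vanishing of this derivative reads
$$b(e^{Js}\zeta,e^{As}y)=e^{A's}b(\zeta,y),\qquad A'=\Pi'A|_{E'}.$$

If $b=0$, then $\Pi_rD^2\psi(0)$ vanishes on $E_1\times E_1$. So does $\Pi_rD^2f(0)$, because Fact 1 gives
$$D^2f(0)(\zeta,\zeta)=2D^2\psi(0)(J\zeta,\zeta)-JD^2\psi(0)(\zeta,\zeta).$$
If $b\ne0$, some eigenvalue of $A'$ is the sum of an eigenvalue of $J|_{E_1}$ and one of $A|_{E_r}$. Taking real parts gives $a_l=a_1+2\sigma-a_r$ for some $l<r$. Here $l\neq1$, since $2\sigma<a_r$.

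**Theorem 4.** *Consider a sink satisfying Assumption 1.*

1. *Every $\sigma\in[a_r,a_r/2)$ with $\sigma\le a_r-a_1$ is attainable.*
2. *If Assumption 2 also holds and $\Pi_rD^2f(0)$ does not vanish on $E_1\times E_1$, then any other attainable $\sigma$ equals $(a_r+a_l-a_1)/2$ for some $1<l<r$.*

For systems satisfying these conditions, Problem 1 is thus completely solved when $r\le2$, which includes all planar sinks. It is also completely solved when $a_r\ge2a_1$, since part 1 then covers the whole interval.

### 3.6 Consequence for the Loss

Let $\mathcal X_0\subset\mathcal X$ be open balls centered at $0$, and let $\tau>0$ be such that $S^t\mathcal X_0\subset\mathcal X$ for $0\le t\le\tau$. Consider the population loss
$$\ell(h)=\int_0^\tau\!\!\int_{\mathcal X_0}|h(S^tx)-e^{At}h(x)|^2\,dx\,dt .$$
Let Assumption 2 hold and let $A$ be hyperbolic. Suppose that $\ell(h_j)\to0$ for $C^1$ maps $h_j$ that are bounded in $L^2(\mathcal X)$ and satisfy $Dh_j+Dh_j^\top\succeq I$.

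An $L^1$-bounded sequence of monotone maps on an open ball is locally uniformly bounded and has a subsequence converging almost everywhere (Alberti and Ambrosio, 1999). Let $H(x)$ be the set of essential cluster values of the limit at $x$. This set-valued map is locally bounded and strongly monotone, with nonempty values and closed graph.

By Fatou's lemma, for almost every $t\in[0,\tau]$, we have $H(S^tx)=e^{At}H(x)$ throughout $\mathcal X_0$. Every small positive time is a sum of two such times, so this identity holds along all orbit segments near the origin.

Two distinct values in $H(x)$, for small $x\ne0$, would contradict Assumption 2 by the argument of Lemma 1, with $x_j=x_j'=x$ and $s_j\to0^\pm$. The set $H(0)$ is bounded and $e^{At}$-invariant, so it equals $\{0\}$. Hence $H$ is single-valued and continuous near the origin, and it is a monotone conjugacy.

**Corollary 1.** *Let Assumption 2 hold, let $A$ be hyperbolic, and suppose that $f$ has no monotone conjugacy to $A$. Then $\ell$ has a positive lower bound on every $L^2(\mathcal X)$-bounded set of $C^1$ maps with $Dh+Dh^\top\succeq I$. In particular, on such a set the bound is independent of the polynomial degree.*

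## 4. Case Study

We return to the system studied by Tang (2023),
$$\dot x_1=\alpha x_1+x_2+\frac{\sin2\pi x_1}{2\pi},\qquad\dot x_2=x_1-x_2 .$$
Its Jacobian $J_\alpha=\begin{pmatrix}\alpha+1&1\\1&-1\end{pmatrix}$ is Hurwitz exactly when $\alpha<-2$. Assumption 1 fails for only countably many $\alpha$.

Assumption 2 holds for every $\alpha<-2$. To see this, note that along a non-constant orbit, $x_1$ and $x_2$ are both analytic and non-constant. The slope $s=\dot x_1/\dot x_2$ satisfies
$$\dot s=(\alpha+1+\cos2\pi x_1)s+1-s^2 .$$
If the assumption failed, $s$ would also satisfy a Riccati equation with constant coefficients, so $\cos2\pi x_1\in\mathbb R(s)$.

The field of meromorphic functions of $t$ that are algebraic over $\mathbb R(s)$ would then be closed under differentiation. It would contain $\sin2\pi x_1$, $\dot x_1$ and $\dot x_2=\dot x_1/s$. It would also contain $x_1$, because
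$$\dot x_1+\dot x_2=(\alpha+1)x_1+\frac{\sin2\pi x_1}{2\pi}.$$
This field has transcendence degree at most one, whereas $x_1$ and $\cos2\pi x_1$ are algebraically independent. This is a contradiction.

Now let $A$ be a Hurwitz diagonal matrix with distinct entries, as in that study, and let $\alpha<-2$ be non-resonant. The eigenvectors of the symmetric matrix $J_\alpha$ never lie on the coordinate axes. So $E_1^\perp$ is not $A$-invariant, and Theorem 3 allows only the trivial fold. A monotone conjugacy therefore requires
$$\alpha=\operatorname{tr}A,\qquad\det A=-\alpha-2 .$$

Neither reference matrix used there meets these conditions. They are $\operatorname{diag}(-2-\sqrt3,-2+\sqrt3)$ and $\operatorname{diag}(-3.4995,-0.5970)$. The eigenvalues of $J_{-4}$ are in fact $-2\pm\sqrt2$. With these entries, a monotone conjugacy exists at $\alpha=-4$: compose $\psi^{-1}$ with a diagonalizing rotation through an acute angle. It exists at no other non-resonant $\alpha<-2$, although no bifurcation occurs in that range. At each of those other values, Corollary 1 gives a positive loss floor on norm-bounded families.

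## 5. Conclusion

In this paper, we showed that a convex substitute for invertibility changes the equivalence being tested. Monotone conjugacies always preserve frequencies. For generic systems, they preserve the spectrum of a saddle and at most fold the spectrum of a sink. An inexact match can therefore reflect a movement of eigenvalues rather than a bifurcation.

Three points remain open. At a sink, we classify spectra rather than matrices. The exceptional values in Theorem 4 are not decided. Finally, the loss bound assumes bounded maps and an interval of time lags, so it does not cover a finite sample taken at a single sampling period.
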